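# Large-Dimensional Dynamic Factor Models with Singular I(1) Factors: When the True Cointegration Rank Gives the Wrong Long-Run Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Impulse-Response Functions (IRF) obtained by fitting a Vector Error Correction Model (VECM), by Johansen's method, to the principal-component factors of a large panel. We assume that: (i) the factors are I(1), singular, and follow a finite-order VECM with cointegration rank $c$; and (ii) the idiosyncratic components are Gaussian, and their unit roots make up a non-vanishing share of the factor estimation error in every direction. Let $s$ be the number of cointegration relations that are exact functions of the lagged differences in the regression. Every rank from $c-s$ upwards gives a correctly specified model. Without deterministic trends, and under rate conditions on the dimensions of the panel, we prove that only the smallest of these ranks estimates non-zero long-run responses consistently, and that it is consistent uniformly over all horizons. At any larger rank, including $c$ when $s>0$, the long-run limit is random, even if the factors are estimated with uniformly vanishing error. In a two-factor example it is symmetric about one half of the true response. Johansen's eigenvalues select $c-s$ consistently. If instead the share in (ii) vanishes, the long-run multiplier estimated at rank $c$ is consistent.

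## 1 Introduction

In a non-stationary Dynamic Factor Model, $n$ observed series load on $r$ common I(1) factors $F_t$, which are driven by $q$ common shocks. In macroeconomic data one typically finds $q<r$, so that $F_t$ is singular. If $d$ of the shocks are transitory, the cointegration rank of $F_t$ is
$$c=r-q+d .$$
Barigozzi, Lippi and Luciani (2021), henceforth BLL, estimate the IRFs in two steps. They extract the factors by principal components of the differenced data, and then fit a VECM of rank $c$. Their reason for preferring it to a VAR in levels is that imposing the rank should make the long-run responses consistent.

Is $c$ the right rank to impose? For observed non-singular vectors it is. For estimated singular vectors it need not be, and a small example shows why.

Let $f_t$ be a random walk and $F_t=(f_t,f_{t-1})'$, so that $c=1$. Suppose that we observe $X_t=F_t+\epsilon e_t$, where $e_t$ is an I(1) estimation error and $\epsilon$ is tiny. In a VECM with one lagged difference, the regressors span
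$$X_{2,t-1}-X_{1,t-2}=\epsilon\,(e_{2,t-1}-e_{1,t-2}).$$
The factor has cancelled. Johansen's procedure is scale invariant, so $\epsilon$ cancels too. The procedure therefore sees two unrelated stochastic trends, one from the factor and one from the error. When asked for one cointegration relation, it mixes them.

The goal of this paper is to work out this effect in general. Let $p$ be the number of lagged differences, and let $s$ be the number of cointegration relations that are exact linear functions of those differences. Set $c^*=c-s$. One superfluous lag is enough to give $s=r-q$, and hence $c^*=d$.

We assume an exact finite-order VECM, Gaussian idiosyncratic components, and no deterministic trends. In the standard case of idiosyncratic variances of order one, we require $\log^2T\ll n\ll T^2/\log^2T$. Results A and B also require $T\ll n$ when $c^*>0$, and result C requires $T=O(n)$.

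**A.** Suppose that the normalized estimation error has a positive definite long-run covariance, as is typical when a positive fraction of the idiosyncratic components is I(1). Then all ranks $\kappa\ge c^*$ are consistent at horizons $o(T)$, and rank $c^*$ is consistent uniformly over all horizons. For $\kappa>c^*$ we derive the limit law of the long-run responses. It differs from a non-zero true response with probability one.

**B.** In the same setting, Johansen's eigenvalues estimate $c^*$ consistently. They give the wrong cointegration rank when $s>0$, but they give the rank that should be imposed.

**C.** If that long-run covariance vanishes, the long-run multiplier estimated at rank $c$ is consistent.

BLL allow $O(n^\delta)$ idiosyncratic unit roots with $\delta<1$, and Barigozzi and Luciani (2019) allow $o(n)$. Results A and B cover a positive fraction, which is what BLL find in their data. They also show that BLL's long-run consistency statement needs an additional hypothesis (Section 5).

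Barigozzi, Lippi and Luciani (2017) observe that a singular vector has VECM representations with different numbers of error terms, all with the same IRFs. We show that estimation breaks this equivalence. Forni, Gambetti, Lippi and Sala (2025) prove consistency of IRFs from an asymptotically singular VAR for stationary common components. Our short-horizon result is a counterpart with unit roots.

The matrix-exponential form of our limit is due to Phillips (1998), who obtains it for a VAR in levels. Bauer (2012) and Holberg and Ditlevsen (2022) study reduced rank regression for observed integrated series, the latter under a misspecified rank. Our selection rule is in the spirit of Cheng and Phillips (2009). To our knowledge, failure at the *true* rank, the formula for the rank that works, and the limit law are new.

Section 2 presents the model. Section 3 contains the results on the IRFs, and Section 4 those on the rank. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

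## 2 The non-stationary Dynamic Factor model

### 2.1 Assumptions on common and idiosyncratic components

For $t=1,\dots,T$ we observe the $n$-dimensional vector $x_t$, where
$$x_t=\Lambda F_t+\xi_t,\qquad G(L)\Delta F_t+\alpha\beta'F_{t-1}=Ku_t .\tag{1}$$
Write $A(z)=(1-z)G(z)+z\alpha\beta'$ and $B(z)=A(z)^{-1}K=\sum_kB_kz^k$. Let $\tau=q-d\ge1$ be the number of permanent shocks, so that $c=r-\tau$. The integers $r>q$ are fixed and known. We write $\|\cdot\|$ for the spectral norm, $(a;b)$ for vertical stacking, and $\Rightarrow$ for weak convergence as $n,T\to\infty$.

**Assumption 1 (Common shocks and common factors).**

(a) The $q$-dimensional shocks $u_t$ are i.i.d., with zero mean, identity covariance and finite fourth moments.

(b) $G(0)=I_r$ and $\deg G\le p$, where $p$ is the number of lags used in estimation. The $r\times c$ matrices $\alpha,\beta$ have full rank. The polynomial $\det A(z)$ has exactly $\tau$ zeros at $z=1$ and no other zero with $|z|\le1$.

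(c) $K$ has rank $q$, $\alpha_\perp'K$ has rank $\tau$, and the stationary covariance of $\Delta F_t$ is positive definite.

Normalize $\alpha_\perp$ so that $\eta'=\alpha_\perp'K$ has orthonormal rows. By Granger's theorem, $B_k\to\psi\eta'$, where $\psi=\beta_\perp(\alpha_\perp'G(1)\beta_\perp)^{-1}$. The IRFs of variable $i$ are the row vectors
$$\phi_{ik}=\lambda_i'B_k,\qquad \phi_{i\infty}=\lambda_i'\psi\eta' .$$

**Assumption 2 (Loadings and identification).** The rows $\lambda_i'$ of $\Lambda$ do not depend on $n$, and $n^{-1}\Lambda'\Lambda\to I_r$. The first $q$ rows of $\Lambda K$ form a lower triangular matrix with positive diagonal.

**Assumption 3 (Idiosyncratic components).** $\Delta\xi_t=\sum_{l\ge0}D_{nl}\varepsilon_{t-l}$, where $\varepsilon_t$ is i.i.d. $N(0,I_n)$ and independent of the common shocks. There are numbers $0<\nu_n\le n$ and $M<\infty$ such that:

(a) $\sum_l\|D_{nl}\|\le M$, $\ \sum_l\|D_{nl}\|_F\le M\sqrt{\nu_n}$, and $\ \sum_l(1+l)\|\Lambda'D_{nl}\|\le M\sqrt{\nu_n}$;

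(b) with $e_t=\nu_n^{-1/2}\Lambda'\xi_t$, the spectral density of the stationary version of $\Delta e_t$ converges pointwise to a function $f$ that is positive definite at some frequency.

The number $\nu_n$ measures total idiosyncratic variance. In the standard case $\nu_n=n$, part (a) holds whenever $\sum_l(1+l)\|D_{nl}\|$ is bounded. Define
$$\epsilon=\sqrt{\nu_n}/n,\qquad \Omega=2\pi f(0).$$
To first order, the factor estimation error is $\epsilon e_t$, and $\Omega$ is the long-run covariance of $\Delta e_t$. We denote by $\Delta e_t^\circ$ a stationary Gaussian process with spectral density $f$, independent of the common shocks.

**Assumption 4 (Initial conditions and rates).** All variables and shocks vanish for $t\le0$. Moreover, $\epsilon\log T\to0$ and $\sqrt{\nu_n}\,\log T/T\to0$.

### 2.2 The minimal rank

Let $\mathcal N_l$ be the space of $1\times r$ polynomials $a(z)$ of degree at most $l$ with $a(z)B(z)=0$, and let $\mathcal N_{-1}=\{0\}$. Its elements are the exact identities $a(L)F_t=0$. Define
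$$s=\dim\mathcal N_p-\dim\mathcal N_{p-1},\qquad c^*=c-s,\qquad h=\tau+s=r-c^* .$$
On $\mathcal N_p$, the maps $a\mapsto a(0)$ and $a\mapsto a(1)$ have kernels $z\mathcal N_{p-1}$ and $(1-z)\mathcal N_{p-1}$. Both therefore have rank $s$. In particular, $s$ counts the relations $a(1)F_{t-1}$ that are exact linear combinations of $\Delta F_{t-1},\dots,\Delta F_{t-p}$.

**Lemma 1.** *Under Assumption 1:*

*(i) $0\le s\le r-q$, and $s=0$ if and only if $F_{t-1},\dots,F_{t-p-1}$ are not exactly collinear;*

*(ii) if $\deg G\le p-1$, then $s=r-q$ and $c^*=d$;*

*(iii) $c^*$ is the smallest rank of $\tilde A(1)$ among the polynomials $\tilde A$ of degree at most $p+1$ with $\tilde A(0)=I_r$ and $\tilde A(L)F_t=Ku_t$.*

Thus a VECM with $p$ lags and rank at most $\kappa$ is correctly specified exactly when $\kappa\ge c^*$.

## 3 Estimation

### 3.1 Loadings, common factors and the VECM

As in BLL, $\hat\Lambda$ is $\sqrt n$ times the matrix of the $r$ leading normalized eigenvectors of the sample covariance of $\Delta x_t$, and $\hat F_t=n^{-1}\hat\Lambda'x_t$.

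We fit to $\hat F_t$ a VECM with $p$ lagged differences and rank $\kappa$, by the method of Johansen (1995). Let $\hat A(z)$ be the fitted VAR polynomial, and let $\hat\mu_1\ge\dots\ge\hat\mu_r$ be the squared canonical correlations.

The columns of $\hat K$ are the $q$ leading eigenvectors of the residual covariance, scaled by the square roots of their eigenvalues. The orthogonal matrix $\hat R$ makes the first $q$ rows of $\hat\Lambda\hat K\hat R$ lower triangular with positive diagonal. The estimated IRFs and long-run multiplier are
$$\hat\phi_i(z)=\sum_k\hat\phi_{ik}z^k=\hat\lambda_i'\hat A(z)^{-1}\hat K\hat R,\qquad \hat\phi_{i\infty}=\lim_{z\to1}(1-z)\hat\phi_i(z).$$

### 3.2 IRFs when the estimation error has stochastic trends

We first define the limit objects. Give row polynomials the inner product
$$\langle a,b\rangle=\mathrm{Cov}\big(a(L)\Delta e^\circ_t,\;b(L)\Delta e^\circ_t\big).$$
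It is non-degenerate because $f$ is continuous and positive definite on an interval. Let the $s$ rows of $N(z)$ be an orthonormal basis of the orthogonal complement of $z\mathcal N_{p-1}$ in $\mathcal N_p$. Put $v_t=N(L)\Delta e_t^\circ$.

Let $W$ be an $h$-dimensional Brownian motion with covariance $\mathrm{diag}(I_\tau,N(1)\Omega N(1)')$. Its first $\tau$ coordinates represent the true trends, and the last $s$ the trends in the error. Define
$$\Xi=\int_0^1dW\,W'+\mathrm{diag}\Big(0,\sum_{l\ge1}\mathsf E\,v_tv_{t-l}'\Big),\qquad \Psi=\int_0^1WW' .$$

When $\Omega$ is positive definite, let $P_j$ be the orthogonal projector on the $j$ leading eigenvectors of $\mathcal H=\Xi\Psi^{-1}\Xi'$, and set
$$U_j=P_j\,\Xi\,\Psi^{-1}.$$
For $j<h$, let $Y_j$ be the projector on the kernel of $U_j$ along its range. These matrices are almost surely well defined by Lemma A4. We write $[\cdot]_{11}$ for the upper left $\tau\times\tau$ block.

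**Proposition 1 (Impulse-Response Functions at each rank).** *Let Assumptions 1 through 4 hold with $\Omega$ positive definite. If $c^*>0$, assume also $T\epsilon^2\to0$. Let $c^*\le\kappa\le r$ and $j=\kappa-c^*$. Then, for every given $i$:*

*(i) $\max_{k\le k_T}\|\hat\phi_{ik}-\phi_{ik}\|\to_p0$ whenever $k_T=o(T)$;*

*(ii) if $\kappa=c^*$, then $\sup_{k\ge0}\|\hat\phi_{ik}-\phi_{ik}\|\to_p0$;*

*(iii) for every $\ell>0$,*
$$\hat\phi_{i,\lfloor T\ell\rfloor}\Rightarrow\lambda_i'\psi\,[e^{\ell U_j}]_{11}\,\eta',\qquad\text{and, if }\kappa<r,\qquad \hat\phi_{i\infty}\Rightarrow\lambda_i'\psi\,[Y_j]_{11}\,\eta';$$

*(iv) if $\kappa>c^*$ and $\phi_{i\infty}\ne0$, each limit in (iii) differs from $\phi_{i\infty}$ with probability one;*

*(v) if $c^*<\kappa<r$, the probability that the fitted VECM has an explosive root converges to a number in $(0,1)$.*

**Remark 1.** Under these conditions, the true rank $c$ gives consistent long-run responses if and only if $s=0$. The limits do not involve $\epsilon$. The failure occurs even when $T\epsilon^2\to0$, in which case the factors are estimated with an error that vanishes uniformly over $t\le T$.

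**Remark 2.** If $d=0$ and $s=r-q$, then $c^*=0$. The factors are cointegrated, yet the VAR in differences is consistent at all horizons and the VECM of rank $c$ is not. This case allows $n=T$ with all idiosyncratic components I(1).

The direction of the error can be described exactly in one case.

**Proposition 2 (Shrinkage of the long-run response).** *Under the conditions of Proposition 1, suppose that $v_t$ is white noise and $\kappa<r$.*

*(i) The law of $Y_j$ depends only on $(h,j)$, and $OY_jO'$ has the same law for every orthogonal $O$. The average of $[OY_jO']_{11}$ over Haar-distributed $O$ is $(1-j/h)I_\tau$. At $\kappa=c$ this equals $\frac{\tau}{\tau+s}I_\tau$.*

*(ii) If $\tau=s=1$ and $\kappa=c$, then $\hat\phi_{i\infty}\Rightarrow Y\phi_{i\infty}$, where the scalar $Y$ is symmetrically distributed about $1/2$.*

**Remark 3.** BLL's oil price application has $r=8$, $q=3$ and $c=7$. For these dimensions, a superfluous lag gives $s=5$ and $c^*=2$, and the factor in part (i) is $1/6$. Excess rank thus tends to make permanent effects look temporary. This does not show that their finding of temporary effects is wrong, but it is a reason to report smaller ranks as well.

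### 3.3 IRFs when those trends are negligible

**Proposition 3 (Consistency at the true rank).** *Let Assumptions 1 through 4 hold with $\Omega=0$ and $T\epsilon^2=O(1)$. If $\kappa=c$, then $\hat\phi_{i\infty}\to_p\phi_{i\infty}$ for every given $i$, whatever the value of $s$.*

What matters is therefore the share of the idiosyncratic trends in the estimation error, rather than their number or absolute size.

## 4 Determining the rank

The rank $c^*$ depends on the lag order and on the exact identities among the factors. It can be estimated without knowing those identities. Take $\pi_T\to0$ with $T\pi_T\to\infty$, for instance $\pi_T=\log T/T$, and define
$$\hat c=\#\{l:\hat\mu_l>\pi_T\}.$$

**Proposition 4 (Rank selection).** *Under the conditions of Proposition 1, the $c^*$ largest $\hat\mu_l$ have positive probability limits, and $T(\hat\mu_{c^*+1},\dots,\hat\mu_r)$ converges in law to the eigenvalues of $\mathcal H$. Hence $\mathsf P(\hat c=c^*)\to1$, and the VECM of rank $\hat c$ satisfies $\sup_{k\ge0}\|\hat\phi_{ik}-\phi_{ik}\|\to_p0$ for every given $i$.*

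With a superfluous lag, $\hat c$ estimates the number $d$ of transitory shocks. The number of permanent shocks is then estimated by $q-\hat c$, not by $r-\hat c$.

## 5 Examples

Let $f_t$ be a non-singular $q$-dimensional VECM with cointegration rank $d$, and let $F_t=(f_t;f_{t-1})$. Then $r=2q$, $c=q+d$, and
$$\mathcal N_p=\{g(z)(-zI_q,\ I_q):\deg g\le p-1\}.$$
So $s=q$ and $c^*=d$ for every admissible $p\ge1$, even if no lag is superfluous.

Let the idiosyncratic components be independent and Gaussian. Suppose that $n_1$ of them are random walks with unit innovation variance, and that the others are white noises with variances $\sigma_i^2$. Let the loadings be bounded, with $\lambda_i\lambda_i'$ averaging to $I_r$ in the limit, both overall and over the random walks. Consider a variable with $\phi_{i\infty}\neq0$.

**Example 1 (A sharp threshold).** Let $\sigma_i^2=1$, $n_1/n\to\varrho$, and $T\ll n\ll T^2/\log^2T$. Then $\nu_n=n$ and $\Omega=\varrho I_r$. By Propositions 1 and 3, *the long-run multiplier at rank $c$ is consistent if and only if $\varrho=0$.* For $\varrho>0$, rank $d$ is consistent at all horizons.

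If $\varrho=1$, then $v_t=(\Delta e^\circ_{2t}-\Delta e^\circ_{1,t-1})/\sqrt2$ is white noise, so Proposition 2 applies. With $q=1$, the limit of the estimated long-run response is symmetric about half the true one.

**Example 2 (Few unit roots).** Let $n=T$, $n_1\sim n^\delta$ with $0<\delta<1$, and $\sum_i\sigma_i^2<\infty$. Take $q=p=1$, and let $\Delta f_t$ be a stationary AR(2) with non-zero first autocorrelation. Then $\nu_n=n_1$, $\Omega=I_2$, $T\epsilon^2\to0$, and $v_t$ is white noise. Propositions 1 and 2 apply, and rank $c$ fails.

After a rotation of the factors, this design satisfies Assumptions 1 through 6 of BLL, and their rate $\vartheta_{nT,\delta,\eta}$ tends to zero. So part (vii) of their Proposition 1 does not hold as stated. Its proof inverts moment matrices whose limits are singular when $s>0$.

## 6 Conclusions

A singular factor vector has VECM representations of several ranks. They agree in population, but they can behave differently once the factors are estimated. Exact identities among the lagged factors expose the estimation error, and a scale-invariant estimator treats its trends like the true ones. Under our assumptions, when those trends are not negligible, one should impose the smallest correct rank, which Johansen's eigenvalues find.

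We have not treated deterministic terms, non-Gaussian idiosyncratic components, or a matrix $\Omega$ that is singular but not zero. For $\Omega=0$ our result covers only the long-run multiplier.

## A Technical appendix

### A.1 Auxiliary lemmas and proof of Lemma 1

Let $\mathcal P$ be the space of $1\times r$ polynomials of degree at most $p$. If $\tilde A(0)=I_r$ and $\deg\tilde A\le p+1$, define on $\mathcal P$
$$\mathcal T_{\tilde A}\,a=\big(a-a(0)\tilde A\big)/z .$$
This is the companion matrix of $\tilde A$, because for any series $X_t$,
$$a(L)X_t=(\mathcal T_{\tilde A}a)(L)X_{t-1}+a(0)\tilde A(L)X_t .$$

The matrix $N(0)$ has rank $s$ and $N(0)K=0$, while $\alpha_\perp'K$ has rank $\tau$. So we can choose $Q_1$, with $c^*$ rows, such that $Q=(Q_1;\alpha_\perp';N(0))$ is invertible. Define $A^*$ by
$$QA^*(z)=\big(Q_1A(z);\ (1-z)\alpha_\perp'G(z);\ (1-z)N(z)\big).$$
Then $A^*(0)=I_r$ and $A^*(z)B(z)=K$. Write $\mathcal T=\mathcal T_{A^*}$.

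**Lemma A1.** *Let $\mathcal B$ be spanned by the $h$ rows of $\alpha_\perp'G$ and $N$. Let $\mathcal S$ be the set of $a\in\mathcal P$ with $a(1)$ in the row space of $Q_1A(1)$. Then $\mathcal P=\mathcal S\oplus\mathcal B$, and $Q_1A(1)$ has rank $c^*$. The map $\mathcal T$ is the identity on $\mathcal B$, and preserves $\mathcal S$, where its spectral radius is less than one. It also preserves $\mathcal N_p$, which is the direct sum of $(1-z)\mathcal N_{p-1}$ and the span of the rows of $N$.*

*Proof.* The rows of $\alpha_\perp'G$ and $N$ are fixed by $\mathcal T$. They are independent because their values at zero are rows of $Q$.

If $a\in\mathcal N_p$, then $a(0)K=0$. Hence $\mathcal N_p$ is invariant under both $\mathcal T$ and $\mathcal T_A$. The rows of $(A-A^*)/z$ lie in $\mathcal N_p$, so the two maps agree on $\mathcal P/\mathcal N_p$. By Assumption 1(b), on this quotient the eigenvalue one has multiplicity at most $\tau$, and all other eigenvalues lie inside the unit circle.

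For $a\in\mathcal N_p$, write $a(0)=gN(0)$. Then $a(0)A^*=(1-z)gN$, so $(\mathcal Ta)(1)=a(1)$. Thus $\mathcal T$ preserves $(1-z)\mathcal N_{p-1}$ and is the identity on the $s$-dimensional quotient of $\mathcal N_p$ by it.

Suppose that $a=(1-z)\tilde a\ne0$ is a complex eigenvector with $\tilde a\in\mathcal N_{p-1}$ and eigenvalue $\mu$. Then $\tilde a=\mu z\tilde a+gN$, and $g\neq0$ because $(1-\mu z)\tilde a\ne0$. The two summands are orthogonal, and multiplication by $z$ is an isometry. Therefore
$$\langle\tilde a,\tilde a\rangle=|\mu|^2\langle\tilde a,\tilde a\rangle+|g|^2,$$
which gives $|\mu|<1$.

So the eigenvalue one of $\mathcal T$ has multiplicity exactly $h$, with eigenspace $\mathcal B$, and all other eigenvalues lie inside the unit circle. Hence $\mathcal P=\mathrm{range}(\mathcal T-I)\oplus\mathcal B$.

Since $((\mathcal T-I)a)(1)=-a(0)A^*(1)$, this range is contained in $\mathcal S$. As $\dim\mathcal S\le rp+c^*=\dim\mathcal P-h$, the two coincide and $Q_1A(1)$ has rank $c^*$. The last claim follows from $(1-z)\mathcal N_{p-1}\subset\mathcal S$ by counting dimensions. ∎

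**Proof of Lemma 1.** (i) We have $s\le r-q$ because $a(0)K=0$ on $\mathcal N_p$. A non-zero element of $\mathcal N_p$ can be multiplied by a power of $z$ to have degree exactly $p$. So $s=0$ if and only if $\mathcal N_p=\{0\}$.

(ii) The rows of $K_\perp'A(z)$ then lie in $\mathcal N_p$, and their values at zero have rank $r-q$.

(iii) The rows of $(\tilde A-A)/z$ lie in $\mathcal N_p$, so $\tilde A(1)-A(1)$ has rank at most $s$. The resulting lower bound $c-s$ is attained by $A^*$. The construction of $A^*$ can use any fixed positive definite $f$. ∎

Let $H=n^{-1}\Lambda'\hat\Lambda$, and define $X_t$ and $\hat e_t$ by
$$X_t=(H')^{-1}\hat F_t=F_t+\epsilon\hat e_t .$$

**Lemma A2.** *Under Assumptions 1 through 4, $H'H\to_pI_r$ and $H\hat\lambda_i\to_p\lambda_i$. Moreover,*
$$\Delta\hat e_t=(I_r+o_p(1))\Delta e_t+\rho_t,$$
*where the $o_p(1)$ matrix does not depend on $t$. The $T\times r$ matrix $\boldsymbol\rho$ with rows $\rho_t'$ satisfies $\|\mathbf D\boldsymbol\rho\|_F=o_p(\|\mathbf D\|_F/\log T)$ for every deterministic sequence of non-zero matrices $\mathbf D$.*

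*Proof.* Let $\mathbf F,\mathbf E,\hat{\mathbf F},\mathbf e,\hat{\mathbf e}$ be the matrices whose rows are the differences of $F_t,\xi_t,\hat F_t,e_t,\hat e_t$. Let $J$ be the $T\times T$ centering projection.

For fixed $a\in\mathbb R^T$, the Gaussian vector $\mathbf E'a$ has a covariance matrix with norm at most $M^2|a|^2$ and trace at most $M^2\nu_n|a|^2$. Hence $\|\mathsf E\,\mathbf{EE}'\|\le M^2\nu_n$. By Isserlis' formula, each coordinate of $\mathbf{EE}'a$ has variance at most $2M^4\nu_n|a|^2$. Thus
$$\mathsf E|\mathbf{EE}'a|^2\le2M^4(\nu_n^2+T\nu_n)|a|^2 .$$

Put $\Upsilon=\mathbf{EE}'J/(nT\epsilon)$ and $\vartheta=\sqrt{\nu_n}/T+T^{-1/2}$. The columns of $\mathbf F$ are independent of $\mathbf E$ and have covariance matrices of bounded norm. Therefore
$$\|\mathbf D\Upsilon\|_F+\|\mathbf D\Upsilon\mathbf F\|_F=O_p(\vartheta\|\mathbf D\|_F).\tag{A1}$$

Note that $\epsilon\vartheta\sqrt T\le T^{-1/2}+\epsilon\to0$. In particular, $\|\mathbf E\|^2\le\|\mathbf{EE}'\|_F=o_p(nT)$. Let $\hat M$ be the diagonal matrix of the $r$ leading sample eigenvalues divided by $n$. Weyl's inequality and Assumption 1(c) give $\hat M^{-1}=O_p(1)$.

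The eigenvector equation is
$$\hat\Lambda=\Lambda H_2+T^{-1}\mathbf E'J\hat{\mathbf F}\hat M^{-1},\qquad H_2=T^{-1}\mathbf F'J\hat{\mathbf F}\hat M^{-1}.\tag{A2}$$
Since $\|\hat{\mathbf F}\|=O_p(\sqrt T)$, the last term has norm $o_p(\sqrt n)$. So $H-H_2\to_p0$ and $H'H\to_pI_r$.

Substituting (A2) into $\hat{\mathbf e}=\mathbf E\hat\Lambda H^{-1}/(n\epsilon)$ gives
$$\hat{\mathbf e}=\mathbf eH_2H^{-1}+\boldsymbol\rho,\qquad \boldsymbol\rho=\Upsilon(\mathbf F+\epsilon\hat{\mathbf e})H\hat M^{-1}H^{-1}.$$
By (A1),
$$\|\mathbf D\boldsymbol\rho\|_F=O_p(\vartheta\|\mathbf D\|_F)\,(1+\epsilon\|\hat{\mathbf e}\|_F).$$
Taking $\mathbf D=I_T$ and using $\epsilon\vartheta\sqrt T\to0$, we obtain $\|\hat{\mathbf e}\|_F=O_p(\sqrt T)$. Hence $\|\mathbf D\boldsymbol\rho\|_F=O_p((\vartheta+\epsilon)\|\mathbf D\|_F)$, and Assumption 4 gives the claim.

Finally, insert $\hat{\mathbf F}=(\mathbf F+\epsilon\hat{\mathbf e})H$ in row $i$ of (A2). This yields $\hat\lambda_i-H_2'\lambda_i=O_p(T^{-1/2}+\epsilon)$. ∎

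Call a sequence *regular* if it has the form
$$g_t=g_1(L)u_t+g_2(L)\Delta\hat e_t,$$
where $g_1$ is rational with no poles in $|z|\le1$, and $g_2$ is a polynomial. Let $g_t^\circ$ be its stationary version, with $\Delta e_t^\circ$ in place of $\Delta\hat e_t$.

**Lemma A3.** *Under Assumptions 1 through 4, jointly for any finite collection of regular sequences,*
$$\frac1T\sum_t\tilde g_tg_t'\to_p\mathsf E\,\tilde g^\circ_tg_t^{\circ\prime},\qquad \frac1{\sqrt T}\sum_{t\le T\cdot}g_t\Rightarrow W_g,$$
$$\frac1T\sum_{t'<t}\tilde g_tg_{t'}'\Rightarrow\int_0^1dW_{\tilde g}\,W_g'+\sum_{l\ge1}\mathsf E\,\tilde g_t^\circ g_{t-l}^{\circ\prime},$$
*where the $W_g$ are Brownian motions with the long-run covariances of the $g_t^\circ$.*

*Proof.* First replace $\hat e_t$ by $e_t$. Then $g_t$ is a linear process whose coefficients are 1-summable uniformly in $n$. Its autocovariances converge, and its sample autocovariances have variance $O(T^{-1})$.

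Its Beveridge–Nelson decomposition (Phillips and Solo, 1992) is
$$g_t=g_1(1)u_t+g_2(1)\Omega_n^{1/2}\bar\varepsilon_t-\Delta g_t^\dagger .$$
Here $\Omega_n\to\Omega$, the $\bar\varepsilon_t$ are i.i.d. $N(0,I_r)$, and $g^\dagger_t$ has uniformly summable coefficients. The law of $(u_t,\bar\varepsilon_t)$ does not depend on $n$. Its partial sums and their lagged cross-products converge jointly to a Brownian motion and its Itô integral (Chan and Wei, 1988).

The remaining terms are standard. We have $\max_t|g_t^\dagger|=O_p(T^{1/4})$, and summation by parts leaves the sample covariance of $\tilde g_t^\dagger$ and $g_t$, which converges to the one-sided sum.

It remains to remove $\rho_t$. We use the dyadic device of Rademacher and Menshov. Define
$$\|g\|_*^2=\sum_I\Big|\sum_{t\in I}g_t\Big|^2,$$
where $I$ runs over the dyadic blocks of $\{1,\dots,T\}$. Each pair $t'<t$ is separated by exactly one pair of sibling blocks, and each initial segment is a union of $O(\log T)$ blocks. By Cauchy–Schwarz,
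$$\Big\|\sum_{t'<t}\tilde g_tg_{t'}'\Big\|\le\|\tilde g\|_*\|g\|_*,\qquad \max_t\Big|\sum_{t'\le t}g_{t'}\Big|=O(\sqrt{\log T})\,\|g\|_* .$$

The linear processes above have $\|g\|_*=O_p(\sqrt{T\log T})$. Apply Lemma A2 with the block indicators, or their shifts, as the rows of $\mathbf D$. It gives $\|\rho\|_*=o_p(\sqrt{T/\log T})$, also for any fixed lag of $\rho_t$. Since $\sum_t|\rho_t|^2\le\|\rho\|_*^2$, all terms involving $\rho_t$ are negligible. ∎

**Lemma A4.** *Let $W$ have a non-singular covariance.*

*(i) Almost surely, $\Xi$ is invertible and $\mathcal H$ has distinct eigenvalues.*

*(ii) For $1\le j<h$, almost surely $U_j$ has $j$ non-zero eigenvalues, none purely imaginary. With positive probability they all have negative real part, and with positive probability one has positive real part.*

*(iii) For $j\ge1$, a fixed unit vector $o$, and $\ell>0$, almost surely $o'e^{\ell U_j}o\ne1$ and, if $j<h$, $o'Y_jo\neq1$.*

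*Proof.* Put $\theta=W(1)$. Since $\mathrm{Var}(v_t)=I_s$, Itô's formula gives $\Xi+\Xi'=\theta\theta'-I_h$. The skew part $\Xi^-$ of $\Xi$ is the Lévy area of $W$ plus a constant.

We claim that $(\theta,\Xi^-,\Psi)$ has full support, and a density, on the set of triples consisting of a vector, a skew matrix and a positive definite matrix. We use two published results.

- The support of Brownian motion together with its Lévy area, in the uniform topology, contains every piecewise linear path from the origin together with its area (Ledoux, Qian and Zhang, 2002).
- A random vector with coordinates in a finite sum of Wiener chaoses has a density, unless a non-zero polynomial in its coordinates vanishes almost surely (Kusuoka, 1983; Nourdin, Nualart and Poly, 2013).

Given a target triple, write $\Psi=\sum_{l=1}^hg_lg_l'$. Consider a path that first runs quickly through loops of the required area. It then visits each point $\sqrt h\,g_l$ along a ray from the origin, stays there for a time close to $1/h$, and returns along the ray. Finally it moves quickly along a ray to $\theta$. Rays add no area, so these paths approximate the target. This proves full support. The second result then gives the density.

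(i) Both exceptional sets are contained in zero sets of polynomials. These polynomials are non-zero at $\theta=0$, $\Xi^-=0$, when $\Psi$ has distinct eigenvalues.

(ii) Let $V$ and the diagonal matrix $D$ contain the $j$ leading eigenvectors and eigenvalues of $\mathcal H$. The non-zero eigenvalues of $U_j$ are those of
$$V'\Xi\Psi^{-1}V=DV'(\Xi')^{-1}V .$$
Given $\Xi$, the matrix $\mathcal H$ has a density. So $(V,D)$, with random signs for the columns, has a density on the product of a connected Stiefel manifold and $(0,\infty)^j$.

The product of all pairwise sums of the eigenvalues of $DV'(\Xi')^{-1}V$, including each eigenvalue with itself, is analytic in $(V,D)$. It is not identically zero. Indeed,
$$\Xi^{-1}+(\Xi')^{-1}=\Xi^{-1}(\theta\theta'-I_h)(\Xi')^{-1}$$
is negative definite on a subspace of dimension $h-1\ge j$. For $V$ in that subspace, Lyapunov's theorem puts all the eigenvalues in the open left half-plane. Hence the product is almost surely non-zero, which excludes zero and imaginary eigenvalues.

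For the last claim, take $\Xi^-=0$ and $\Psi$ diagonal with distinct entries in $(1,2)$. At $\theta=0$ the non-zero eigenvalues are negative. At $\theta=(2,0,\dots,0)'$ one of them is positive. Both properties persist in a neighbourhood, which has positive probability.

(iii) For orthogonal $O$ and $t>0$, the map
$$(\theta,\Xi^-,\Psi)\mapsto(O\theta,\;O\Xi^-O',\;O\Psi O'/t)$$
preserves Lebesgue null sets and sends $U_j$ to $tOU_jO'$. By Fubini's theorem, it suffices to fix $U_j\ne0$ and show that the analytic functions $o'e^{tU_j}o-1$ and $o'Y_jo-1$ of $(o,t)$ are not identically zero.

If the first were, then $U_j$ and $U_j^2$ would both be skew, forcing $U_j=0$. If the second were, then $\mathrm{tr}\,Y_j=h$, whereas $\mathrm{tr}\,Y_j=h-j$. ∎

### A.2 Proof of Proposition 1

Johansen's estimator is equivariant under invertible linear transformations, so we may fit it to $X_t$. By Lemma A1, $N(1)$ has rank $s$, so Lemma A4 applies.

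**Step 1: coordinates.** Choose a basis of $\{a\in\mathcal P:a(1)=0\}$ that contains a basis of $(1-z)\mathcal N_{p-1}$. Add the rows of $Q_1A(1)$, $\alpha_\perp'G$ and $N$. By Lemma A1, this is a basis of $\mathcal P$ that contains a basis of $\mathcal N_p$.

Apply these polynomials to $X_t$, and divide by $\epsilon$ those that lie in $\mathcal N_p$. The latter equal $a(L)\hat e_t$, and we call them *noise coordinates*. The others are *factor coordinates*. We obtain the state vector $\zeta_t=(Z_t;y_t;b_t)$, where $Z_t$ spans $\Delta X_t,\dots,\Delta X_{t-p+1}$ and
$$y_t=Q_1A(1)X_t,\qquad b_t=(b_{1t};b_{2t})=\big(\alpha_\perp'G(L)X_t;\ N(L)\hat e_t\big).$$

Let $Q_\epsilon=\mathrm{diag}(I,I,\epsilon^{-1}I_s)\,Q$ and $w_t=Q_\epsilon A^*(L)X_t=(w_{1t};\Delta b_t)$. For suitable matrices $\Gamma_n,\mathcal C_n,\mathcal J_n,\mathcal R_n$,
$$Q_\epsilon\Delta X_t=\Gamma_nZ_{t-1}-(y_{t-1};0)+w_t,\tag{A3}$$
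$$\zeta_t=\mathcal C_n\zeta_{t-1}+\mathcal J_nw_t,\qquad X_t=\mathcal R_n\zeta_t .\tag{A4}$$

Since $\mathcal N_p$ is invariant, the equations for the noise coordinates involve only noise coordinates and $\Delta b_{2t}$. The rescaling therefore multiplies some entries by $\epsilon$ and none by $\epsilon^{-1}$. Hence $\mathcal C_n,\mathcal J_n,\mathcal R_n$ converge.

Put $m_t=(Z_t;y_t)$ and partition the state as $(m_t;b_t)$. By Lemma A1, $\mathcal C_n$ is block diagonal, with limit $\mathrm{diag}(\mathcal C_m,I_h)$, where $\mathcal C_m$ has spectral radius less than one. The $b$-rows of $\mathcal J_n$ are $(0,I_h)$.

We have $B_k=\mathcal R_n\mathcal C_n^k\mathcal J_nQK$ and $QK=(Q_1K;\eta';0)$. Letting $n\to\infty$, and then $k\to\infty$ to identify the $b$-columns of $\lim\mathcal R_n$, gives
$$B_k=\mathcal R_m\mathcal C_m^k\mathcal J_mQK+\psi\eta',\qquad \lim\mathcal R_n=(\mathcal R_m,\ \psi,\ 0).\tag{A5}$$

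**Step 2: sample moments.** Put $\omega_t=\epsilon Q_1A(1)\hat e_t$. The sequences $Z_t$, $y_t-\omega_t$, $w_{1t}-\omega_{t-1}$ and $\Delta b_t$ are each regular up to $\epsilon$ times a regular sequence. The leading terms of the last two are $Q_1Ku_t$ and $(\eta'u_t;N(L)\Delta\hat e_t)$.

If $c^*=0$, then $y_t$, $w_{1t}$ and $\omega_t$ are absent. Otherwise, $\max_t|\omega_t|=O_p(\epsilon\sqrt T)=o_p(1)$.

Let $\hat\Theta$ be the least squares coefficient of $\omega_{t-1}$ on $b_{t-1}$. We have
$$\frac1T\sum_tb_{t-1}b_{t-1}'\ \ge\ \frac1{4T}\sum_{t<T}\Delta b_t\Delta b_t'\to_p\tfrac14I_h,$$
so $\hat\Theta=o_p(1)$. Replace $y_t$ by $y_t-\hat\Theta b_t$, and $w_{1t}$ by $w_{1t}-\hat\Theta b_{t-1}$, keeping the same names.

Equation (A3) is unchanged, and the matrices in (A4) change by $o_p(1)$. The transition matrix stays block diagonal with lower block $I_h$, because $b_{t-1}$ does not enter (A3). The non-regular part of $y_{t-1}$ and $w_{1t}$ now has vanishing sample second moment and is exactly orthogonal to $b_{t-1}$. Lemma A3 gives
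$$\frac1T\sum m_{t-1}m_{t-1}'\to_p\Sigma_m,\qquad \frac1T\sum w_tm_{t-1}'\to_p0,\qquad \frac1T\sum w_tw_t'\to_p\Sigma_w,\tag{A6}$$
$$\frac1T\sum(m_{t-1};w_t)\,b_{t-1}'=O_p(1),\qquad \Big(\frac1T\sum\Delta b_tb_{t-1}',\ \frac1{T^2}\sum b_{t-1}b_{t-1}'\Big)\Rightarrow(\Xi,\Psi).\tag{A7}$$

Here $\Sigma_w$ is the covariance of $(Q_1Ku_t;\eta'u_t;v_t)$, whose lower right block is $I_h$. The zero limit in (A6) uses the orthogonality of $N$ to $z\mathcal N_{p-1}$.

The matrix $\Sigma_m$ is positive definite. Indeed, the factor and noise coordinates are independent in the limit, no non-trivial combination of the factor coordinates lies in $\mathcal N_p$, and the inner product is non-degenerate.

**Step 3: the reduced rank regression.** Modulo $Z_{t-1}$, the vector $(y_{t-1};b_{t-1})$ is an invertible transformation of $X_{t-1}$. Let $S_{00},S_{01},S_{11}$ be the moment matrices of $Q_\epsilon\Delta X_t$ and $(y_{t-1};b_{t-1})$ after regression on $Z_{t-1}$. Let $\Sigma_y>0$ be the limiting residual covariance of $y_{t-1}$.

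By (A3), (A6) and (A7), $S_{00}\to_pS=\Sigma_w+\mathrm{diag}(\Sigma_y,0)$. This matrix is positive definite, with lower right block $I_h$. Moreover,
$$S_{01}=\begin{pmatrix}-\Sigma_y+o_p(1)&O_p(1)\\ o_p(1)&\Xi_T\end{pmatrix},\qquad S_{11}=\begin{pmatrix}\Sigma_y+o_p(1)&O_p(1)\\ O_p(1)&T\Psi_T\end{pmatrix},\tag{A8}$$
with $(\Xi_T,\Psi_T)\Rightarrow(\Xi,\Psi)$.

The unrestricted level coefficient is $\hat\Pi_r=S_{01}S_{11}^{-1}$. The rank-$\kappa$ estimator truncates the singular value decomposition of $S_{00}^{-1/2}S_{01}S_{11}^{-1/2}$. Equivalently, $\hat\Pi_\kappa=(I-\hat E)\hat\Pi_r$, where $\hat E$ is the spectral projector for the $r-\kappa$ largest eigenvalues of
$$\mathcal W=S_{00}S_{10}^{-1}(S_{11}/T)S_{01}^{-1}.$$
The eigenvalues of $\mathcal W$ are $1/(T\hat\mu_l)$. By (A8),
$$\mathcal W\Rightarrow S\ \mathrm{diag}\big(0,\ (\Xi')^{-1}\Psi\,\Xi^{-1}\big)=\begin{pmatrix}0&S_{12}\mathcal H^{-1}\\0&\mathcal H^{-1}\end{pmatrix},\tag{A9}$$
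where $S_{12}$ is the upper right block of $S$. Since $r-\kappa=h-j$, Lemma A4(i) and continuity of spectral projectors give
$$\hat E\Rightarrow\begin{pmatrix}0&S_{12}(I-P_j)\\0&I-P_j\end{pmatrix}.$$

Combining this with (A8),
$$\hat\Pi_\kappa=\begin{pmatrix}-I+o_p(1)&O_p(T^{-1})\\ o_p(1)&U_{jT}/T\end{pmatrix},\qquad U_{jT}\Rightarrow U_j .\tag{A10}$$
By (A6) and (A7), the fitted coefficient on $Z_{t-1}$ is $\Gamma_n+o_p(1)$, and the residual covariance $\hat\Sigma$ converges to $\Sigma_w$. The fitted transition matrix is therefore
$$\hat{\mathcal C}=\begin{pmatrix}\mathcal C_m+o_p(1)&O_p(T^{-1})\\ o_p(1)&I_h+U_{jT}/T\end{pmatrix}.\tag{A11}$$

**Step 4: the impact matrix.** In the coordinates of $X_t$, the residual covariance is
$$\hat\Sigma^X=Q_\epsilon^{-1}\hat\Sigma(Q_\epsilon^{-1})'\to_pKK' .$$
Put $K^X=(H')^{-1}\hat K$. Since $H'H\to_pI_r$, we have $K^XK^{X\prime}\to_pKK'$. Uniqueness of the Cholesky factor and Lemma A2 then give $K^X\hat R\to_pK$.

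We also need the impact on the rescaled coordinates. The eigenvector equation for $\hat K$ implies
$$Q_\epsilon K^X=\hat\Sigma\,(Q_\epsilon^{-1})'H\hat K\hat M_w^{-1},\tag{A12}$$
where $\hat M_w$ contains the $q$ leading residual eigenvalues and $\hat M_w^{-1}=O_p(1)$.

The last $s$ rows of $\hat\Sigma$ converge to $(0,0,I_s)$, and the last $s$ rows of $(Q_\epsilon^{-1})'$ are $O(\epsilon)$. So the last $s$ rows of (A12) vanish in the limit, and
$$Q_\epsilon K^X\hat R\to_pQK .$$

**Step 5: the responses.** The two diagonal blocks in the limit of (A11) have disjoint spectra. By continuity of spectral projectors,
$$\hat{\mathcal C}=\mathcal V\,\mathrm{diag}(\hat{\mathcal C}_m,\hat{\mathcal C}_b)\,\mathcal V^{-1},$$
where $\mathcal V\to_pI$ has identity diagonal blocks, $\hat{\mathcal C}_m\to_p\mathcal C_m$, and $\hat{\mathcal C}_b\to_pI_h$.

The upper right block of $\mathcal V$ solves the Sylvester equation
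$$\mathcal V_{12}\hat{\mathcal C}_b-\hat{\mathcal C}_{11}\mathcal V_{12}=\hat{\mathcal C}_{12},$$
so $\mathcal V_{12}=O_p(T^{-1})$. Since $\hat{\mathcal C}_b=\hat{\mathcal C}_{22}+\hat{\mathcal C}_{21}\mathcal V_{12}$, we obtain
$$\hat U:=T(\hat{\mathcal C}_b-I_h)\Rightarrow U_j .$$
The kernel of $\hat{\mathcal C}-I$ has dimension $r-\kappa=h-j$. Hence $\hat U$ has rank exactly $j$, with probability tending to one.

Powers of matrices near $\mathcal C_m$ decay at a common geometric rate, so $\sup_k\|\hat{\mathcal C}_m^k-\mathcal C_m^k\|\to_p0$. With (A5), Step 4 and Lemma A2, uniformly in $k$,
$$\hat\phi_{ik}-\phi_{ik}=\lambda_i'\psi\big[(I+\hat U/T)^k-I\big]_{11}\eta'+o_p(1)\big(1+\|(I+\hat U/T)^k\|\big).$$
This proves (i) and the first limit in (iii). If $j=0$, then $\hat U=0$, which proves (ii).

If $1\le j<h$, Lemma A4(ii) shows that, with probability tending to one, $\hat U$ has $j$ non-zero eigenvalues, which converge in law to those of $U_j$. Its zero eigenvalue is then semisimple, and the corresponding projector converges to $Y_j$. As $z\to1$, the matrix $(1-z)(I-z\hat{\mathcal C})^{-1}$ tends to the spectral projector of $\hat{\mathcal C}$ at one. This gives the second limit in (iii), the case $j=0$ being immediate.

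Part (iv) is Lemma A4(iii), with $o$ proportional to $(\psi'\lambda_i;0)$. Part (v) follows from Lemma A4(ii), since the eigenvalues of $\hat{\mathcal C}_b$ are those of $I+\hat U/T$. ∎

### A.3 Proof of Proposition 2

If $v_t$ is white noise, then $W$ is standard and $\Xi=\int dW\,W'$. Replacing $W$ by $OW$ replaces $Y_j$ by $OY_jO'$. The Haar average of $OY_jO'$ is $(\mathrm{tr}\,Y_j/h)I_h$, and $\mathrm{tr}\,Y_j=h-j$. This proves (i).

In (ii), the two diagonal entries of $Y_1$ have the same law and sum to one. ∎

### A.4 Proof of Proposition 3

Now $\max_t|\hat e_t|=o_p(\sqrt T)$ by Lemma A3, so again $\max_t|\omega_t|=o_p(1)$. Steps 1 and 2 and display (A8) remain valid. The limits become
$$\Xi=\mathrm{diag}(\Xi_1,\Xi_2),\qquad \Psi=\mathrm{diag}(\Psi_1,0).$$
The blocks $\Xi_1$ and $\Psi_1$ are invertible by Lemma A4 with $s=0$. The block $\Xi_2$ is invertible because $\Xi_2+\Xi_2'=-I_s$.

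We also use the bound
$$\frac1T\sum\zeta_{t-1}\zeta_{t-1}'\ \ge\ \frac1{4T}\sum_{t<T}\Delta\zeta_t\Delta\zeta_t' .\tag{A13}$$
The right side has a positive definite limit, by the argument used for $\Sigma_m$. In particular $S_{11}$ is invertible with probability tending to one, and the convergence in (A9) still holds.

*Null spaces.* Let $\iota=(0;I_\tau;0)$, of size $r\times\tau$. The limit of $\mathcal W$ has exactly $\tau=r-c$ non-zero eigenvalues, and $\hat E\to_pS\iota\iota'$. The left null space of $\hat\Pi_c$ therefore has the basis $\hat a'=\iota'\hat E\to_p\iota'$.

Its right null space is spanned by the columns of
$$(S_{11}/T)S_{01}^{-1}\hat E\iota\Rightarrow\iota\,\Psi_1\Xi_1^{-1}.$$
So it has a basis $\hat\beta_\perp\to_p\iota$.

*The unit eigenvalue.* The right eigenvectors of $\hat{\mathcal C}$ at one are the columns of $(0;\hat\beta_\perp)$. To find the left eigenvectors, note that
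$$w_t-(y_{t-1};0)=\Delta\big(Q_1G(L)X_t;\ b_t\big).$$
Also $Z_{t-1}=\Delta(\mathcal L_n\zeta_t)$ with $\mathcal L_n$ bounded, because $z\mathcal N_{p-1}\subset\mathcal N_p$. Since $\hat a'\hat\Pi_c=0$, the fitted residuals $\hat w_t$ satisfy the filter identity
$$\hat a'\hat w_t=\Delta(\hat{\mathcal L}\zeta_t),\qquad \hat{\mathcal L}\zeta_t=\hat a'\big(Q_1G(L)X_t;\ b_t\big)-\hat\gamma\,\mathcal L_n\zeta_t .$$
Here $\hat\gamma$ is the least squares coefficient of $\hat a'(w_t-(y_{t-1};0))$ on $Z_{t-1}$, and it is $o_p(1)$ by (A6).

The rows of $\hat{\mathcal L}$ are thus left eigenvectors at one. They converge to the selector of $b_{1t}$, so $\hat{\mathcal L}\,(0;\hat\beta_\perp)\to_pI_\tau$ and the eigenvalue is semisimple. By (A5),
$$\hat\phi_{i\infty}=\big(\lambda_i'\psi+o_p(1)\big)\,\hat a'Q_\epsilon K^X\hat R .\tag{A14}$$

*The impact matrix.* The restricted and unrestricted residual covariances differ by $O_p(\hat\mu_{c+1})=O_p(T^{-1})$. Moreover, $Q_\epsilon^{-1}w_t-Ku_t$ has vanishing sample second moment. So $\hat\Sigma^X\to_pKK'$, provided that $\zeta_{t-1}$ explains a vanishing share of $u_t$.

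To check this, let $\theta'\zeta_{t-1}$ have unit sample second moment. By (A13), $\theta=O_p(1)$, uniformly over such $\theta$. The part of $\theta$ multiplying $b_{1,t-1}$ is $o_p(1)$. Indeed, $T^{-2}\sum b_{1t}b_{1t}'\Rightarrow\Psi_1>0$, while the same normalized sum vanishes for all other coordinates. By Lemma A3,
$$\frac1T\sum u_t(m_{t-1};b_{2,t-1})'\to_p0,\qquad \frac1T\sum u_tb_{1,t-1}'=O_p(1).$$
Hence $T^{-1}\sum u_t\zeta_{t-1}'\theta\to_p0$ uniformly, as required.

As in Step 4, $K^X\hat R\to_pK$. Since $\hat\Sigma\le S_{00}$, (A12) gives $Q_\epsilon K^X=O_p(1)$. Therefore $\hat a'Q_\epsilon K^X\hat R\to_p\alpha_\perp'K=\eta'$, and (A14) completes the proof. ∎

### A.5 Proof of Proposition 4

By (A8), $S_{01}S_{11}^{-1}S_{10}\to_p\mathrm{diag}(\Sigma_y,0)$, while $S_{00}\to_pS>0$. So exactly $c^*$ of the $\hat\mu_l$ have positive limits.

By (A9), $T$ times the remaining ones converge in law to the eigenvalues of $\mathcal H$. This gives $\mathsf P(\hat c=c^*)\to1$, and the last claim follows from Proposition 1(ii). ∎
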